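# Global Stability in Performative Reinforcement Learning: Polynomial Time up to a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of policies is globally stable if no policy does better on average in the environments that the mixture induces. Known guarantees stop at an error floor proportional to the performative effect on the transitions. We determine when this floor can be removed efficiently. Let $L$ be the Lipschitz constant of the induced kernel as a function of the occupancy measure, and let $\theta=\gamma L/(1-\gamma)$. For every fixed $\theta<1$ and an *arbitrary* reward map, we compute an $\epsilon$-stable mixture in time polynomial in $S$, $A$, $1/(1-\gamma)$ and $1/\epsilon$. The guarantee holds with sampled feedback and against all history-dependent deviations. At $\theta=1$, polynomially many deployments still suffice. For every $\theta>1$, constant accuracy requires $e^{\Omega(S)}$ deployments, even with two actions and even when an exactly stable policy exists.

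## 1 Introduction

In performative reinforcement learning [MTR23], deploying a policy $\pi$ determines the transition kernel $P_\pi$ and the reward $r_\pi$ that the policy then faces. For the supervised analogue with convex losses, Farina and Perdomo [FP26a] showed that stable mixtures can be learned efficiently whatever the response. Mandal [Man26] carried this over to a local, first-order notion of stability in reinforcement learning. He also showed that globally stable mixtures need not exist when the transition map is discontinuous, and asked how much of the usual sensitivity assumption is really needed.

For global stability, the available guarantees leave a floor even when the sensitivity is small. Regularised retraining reaches a gap of $O(S^{3/2}(\epsilon_r+S\epsilon_p)/(1-\gamma)^6)$, where $\epsilon_r$ and $\epsilon_p$ are the reward and transition sensitivities [MTR23]. Per-state Hedge allows arbitrary rewards and reaches $\gamma\epsilon_P/(1-\gamma)^3$, where $\epsilon_P$ bounds the range of the induced kernels [Man26].

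There are computational reasons to expect a floor. No-regret learning under changing kernels is as hard as agnostically learning parities [ABKSS13]. Even evaluating the gap of a given mixture is a planning problem in a mixture of MDPs, which is NP-hard in general [SKD21]. We therefore ask:

1. Can an efficient algorithm drive the global gap to zero when the transitions are performative?
2. If so, exactly how sensitive may the environment be?

### 1.1 Overview of the main contributions

The answers depend only on the rescaled transition sensitivity $\theta$ of Assumption 1. The reward map plays no role in the threshold. Write $\xi=(1-\gamma)\epsilon$ for the accuracy relative to the range of values.

**(a) Polynomial time below the threshold.** For each fixed $\theta<1$, we find an $\epsilon$-stable mixture in polynomial time, using $S^2\xi^{-2}(SA/\xi)^{o(1)}$ deployments. The mixture consists of stationary policies, yet it is stable against deviations that use the state–action history to infer the environment. In comparison, the floor of [Man26] under our assumption is $2\theta/(1-\gamma)^2$, which covers the whole range of values once $\theta\ge(1-\gamma)/2$.

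**(b) Polynomially many deployments at the threshold.** At $\theta=1$, a second algorithm reaches gap $\epsilon$ with $\tilde O(SA/\xi^3)$ deployments. It is not computationally efficient.

**(c) An exponential lower bound above the threshold.** For every $\theta>1$ and every discount factor, constant accuracy requires $e^{\Omega(S)}$ deployments. Thus randomisation, which removes the sensitivity threshold in performative prediction, does not remove it in reinforcement learning.

| Result | Transitions | Rewards | Cost | Floor |
|---|---|---|---|---|
| [MTR23] | Lipschitz | Lipschitz | polynomial time | linear in $\epsilon_r,\epsilon_p$ |
| [Man26] | range $\epsilon_P$ | arbitrary | polynomial time | $\gamma\epsilon_P/(1-\gamma)^3$ |
| Theorem 1 | fixed $\theta<1$ | arbitrary | polynomial time | $0$ |
| Theorem 2 | $\theta\le1$ | arbitrary | polynomially many deployments | $0$ |
| Theorem 3 | $\theta>1$ | Lipschitz | up to $e^{cS}$ deployments | at least $c\min\{\gamma,\theta-1\}^2/(1-\gamma)$ |

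### 1.2 Related work

**Performative prediction and its stability.** For a single model and a strongly convex loss, retraining converges below a sensitivity threshold [PZMH20]. Anagnostides et al. [ACP+26] prove PPAD-hardness and exponential query bounds just above it, and we borrow their device of averaging a hard map with the identity. A multi-agent threshold appears in [MD26]. These thresholds compare sensitivity with curvature, and mixtures bypass them [FP26a, FP26b]. Ours concerns mixtures and involves no curvature.

**Performative reinforcement learning.** The closest work is [Man26], whose solution concept and sampling model we use. Its lower bounds rely on discontinuous transition maps, so they are consistent with Theorem 1. Our lower bound uses its idea of certifying instability with an average of two constant policies.

**Equilibrium computation.** Extracting a mixture from an infeasibility certificate comes from the ellipsoid-against-hope method [PR08, ZAT+25, FP26b]. That method needs a low-dimensional linear description of the deviations, which is unavailable here. Nested learners are used for swap regret [DDFG24, PR24], at a cost exponential in $1/\epsilon$, and equilibria against unrestricted deviation maps are PPAD-hard [ADF+26]. Our nesting stays polynomial because each level gives its parent a cut with a margin, so a Winnow-type bound applies [Lit88]. Theorem 2 combines Hedge over policies [ABKSS13] with the fixed-point principle of [GGM08]. The hard map in Theorem 3 follows the hidden-path constructions of [HPV89, Rub16]; see also [LS85].

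## 2 Setting and notation

**MDPs.** There are $S$ states, $A$ actions, a known discount factor $\gamma\in(0,1)$ and a known initial distribution $\rho$. Let $\mathcal Z=\mathcal S\times\mathcal A$. Let $\Pi$ be the set of stationary policies, and let $\Sigma\supseteq\Pi$ be the set of randomised policies that may depend on all past states and actions. The occupancy measure of $\sigma\in\Sigma$ under a kernel $P$ is
$$d^\sigma_P(z)=(1-\gamma)\sum_{h\ge0}\gamma^h\Pr[(s_h,a_h)=z].$$
It lies in the polytope
$$\mathcal D(P)=\Big\{d\ge0:\ \sum_a d(s,a)=(1-\gamma)\rho(s)+\gamma\sum_z d(z)P(s\mid z)\ \text{ for all } s\Big\}.$$
Conversely, each $d\in\mathcal D(P)$ is the occupancy measure under $P$ of the stationary policy $\pi^d(a\mid s)\propto d(s,a)$, taken to be uniform at states of mass zero [Put94, §6.9].

We measure a difference $E$ of kernels by
$$\|E\|=\frac{\gamma}{1-\gamma}\max_z\|E(\cdot\mid z)\|_1 .$$

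**Performative RL.** Each $\pi\in\Pi$ induces a kernel $P_\pi$ and a reward $r_\pi\in[0,1]^{\mathcal Z}$. A mixture $\mu$ draws $\pi\sim\mu$, and the environment responds to the drawn policy. Define
$$\mathrm{Adv}_\mu(\sigma)=\mathbb E_{\pi\sim\mu}\big\langle r_\pi,\ d^\sigma_{P_\pi}-d^\pi_{P_\pi}\big\rangle,\qquad
\mathrm{Gap}^{\mathrm{glob}}(\mu)=\frac1{1-\gamma}\max_{\sigma\in\Pi}\mathrm{Adv}_\mu(\sigma).$$
This is the global gap of [Man26]. Taking the supremum over $\Sigma$ instead defines $\mathrm{Gap}^{\mathrm{hist}}(\mu)\ge\mathrm{Gap}^{\mathrm{glob}}(\mu)$. We assume $\xi=(1-\gamma)\epsilon\le1$, since otherwise every mixture is $\epsilon$-stable.

**Assumption 1 (Transition sensitivity).** For all $\pi,\pi'\in\Pi$ and all induced kernels $P,P'$,
$$\|P_\pi-P_{\pi'}\|\le\theta\,\|d^\pi_P-d^{\pi'}_{P'}\|_1 .$$

In words, the rows of the kernel are $L$-Lipschitz in the occupancy measure, where $\theta=\gamma L/(1-\gamma)$. This is an $\ell_1$ form of the transition half of [MTR23, Assumption 1]. We drop the reward half entirely.

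**Feedback.** After its $i$-th deployment $\pi_i$, the learner receives a kernel $P_i$ and a reward $r_i\in[0,1]^{\mathcal Z}$. The feedback is *$\zeta$-accurate* if $\|P_i-P_{\pi_i}\|\le\zeta$ and $\|r_i-r_{\pi_i}\|_\infty\le\zeta$. It is *exact* if $\zeta=0$.

We need two facts about how a deviation's occupancy depends on the kernel. For an array $W\in\mathbb R^{\mathcal Z\times\mathcal S\times\mathcal Z}$, put
$$W[E]=\frac\gamma{1-\gamma}\sum_{z,s}E(s\mid z)\,W(z,s,\cdot),\qquad\text{so that}\qquad\|W[E]\|_1\le\|W\|_1\|E\|.$$

**Lemma 1 (Kernel perturbation).** For every $\sigma\in\Sigma$ and kernel $Q$, there is an array $W^\sigma_Q$ with $\|W^\sigma_Q\|_1=S$ such that, for all kernels $P,P'$ and $E=P'-P$:

(a) $\|d^\sigma_{P'}-d^\sigma_P\|_1\le\|E\|/(1+\|E\|/2)\le\|E\|$;

(b) $\|d^\sigma_{P'}-d^\sigma_P-W^\sigma_Q[E]\|_1\le\|E\|\,\big(\|P-Q\|+\|P'-Q\|\big)$.

Part (a) is the tight form of the simulation lemma (cf. [LP24]). All proofs are in the appendix.

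## 3 Global stability in polynomial time

**Theorem 1 (No floor below the threshold).** For each $\theta<1$ there is a constant $C_\theta$ with the following property. Suppose that Assumption 1 holds, the reward map is arbitrary, and the feedback is $\zeta$-accurate with $\zeta=(1-\theta)\xi/64$. Then Algorithm 1 makes at most
$$N=\frac{S^2}{\xi^2}\,\big(\ln (8SA)\big)^{C_\theta\sqrt{\ln(2/\xi)}}$$
deployments, runs in time polynomial in $N$, $S$ and $A$, and returns a mixture $\hat\mu$ of deployed policies with
$$\mathrm{Gap}^{\mathrm{glob}}(\hat\mu)\le\mathrm{Gap}^{\mathrm{hist}}(\hat\mu)\le\epsilon .$$

The last factor in $N$ is $(SA/\xi)^{o(1)}$. The degree of the polynomial running time is therefore independent of $\theta$, although its leading constant is not.

### 3.1 A linear relaxation of the deviations

The algorithm never optimises over policies. For each deployment $i$, it introduces variables $x_i$ and $W_i$, which stand for the occupancy of an unknown deviation at $P_i$ and for its derivative. Let $v_i$ be $\langle r_i,d^{\pi_i}_{P_i}\rangle$, rounded to within $\zeta$.

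**Definition 1 (Surviving deviations).** The polytope $\mathcal F$ is given by the following constraints, for all deployments $i,j,l$ made so far:

- (F1) $x_i\in\mathcal D(P_i)$ and $\|W_i\|_1\le S$;
- (F2) $\|x_j-x_i\|_1\le\|P_j-P_i\|$;
- (F3) $\|x_j-x_i-W_l[P_j-P_i]\|_1\le\|P_j-P_i\|\,(\|P_i-P_l\|+\|P_j-P_l\|)$;
- (F4) $\langle r_i,x_i\rangle\ge v_i+\xi/2$.

Every true deviation satisfies (F1)–(F3). Constraint (F4) says that it beats every policy deployed so far.

**Lemma 2 (Emptiness certifies stability).** If $\mathcal F$ is empty, one linear program yields a mixture of deployed policies with $\mathrm{Gap}^{\mathrm{hist}}\le\epsilon$.

### 3.2 Emptying the polytope

A *branch* $\mathcal B$ is a list of additional $\ell_1$-ball constraints on blocks of variables. We write $\mathcal F(\mathcal B)$ for the points of the current $\mathcal F$ that satisfy them. This set is convex. New deployments add variables and constraints, so its projection onto existing variables can only shrink. To *empty* a branch is to make deployments until $\mathcal F(\mathcal B)=\emptyset$.

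Covering a branch with small balls would take exponentially many balls. By convexity, however, emptying one ball removes a whole halfspace with a margin.

**Lemma 3 (Splitting).** Let $u$ be a block of $p$ variables that lies in a known $\ell_1$-ball of radius $R$ on $\mathcal F(\mathcal B)$, and let $D>0$. One can adaptively generate at most $1+32(R/D)^2\ln(2p)$ *pieces*
$$\mathcal B\cup\{\|u-c_t\|_1\le D/2\}$$
such that, if each piece is emptied before the next is generated, then $\mathcal B$ is empty at the end. Each piece costs $O(1)$ linear programs.

We call this *splitting $u$ to diameter $D$*. The number of pieces depends on $R/D$, not on the final accuracy.

The algorithm repeatedly imitates a surviving deviation. Deploying the imitation changes the kernel, and hence the occupancy to be imitated. If the survivors on the branch nearly agree, the imitation error still contracts because $\theta<1$. Once that error is small, (F4) cannot hold.

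Splitting before every deployment would cost $(\log SA)^{\Theta(\log(1/\xi))}$, which is not polynomial. We avoid this by splitting once on the *derivative*. After that, survivors that agree closely at one kernel continue to agree for many steps.

Set
$$g=1-\theta,\qquad q=1-g/2,\qquad R_k=2q^k,\qquad K=\min\{k:R_k\le\xi/4\},$$
$$m=\lceil\sqrt K\rceil,\qquad\delta=g^2q^m/20,\qquad k_0=\min\{k:R_k\le g\delta/8\}.$$
A subscript $(k)$ refers to the deployment at depth $k$ on the current recursion path.

**Algorithm 1 (Split and imitate).** Deploy the uniform policy $\pi_{(0)}$ and put $d_0=d^{\pi_{(0)}}_{P_{(0)}}$. Run $\mathrm{Search}(0,\emptyset)$ and return the mixture of Lemma 2. The procedure $\mathrm{Search}(k,\mathcal B)$ is as follows.

1. If $\mathcal F(\mathcal B)$ is empty, return.
2. Generate pieces of $\mathcal B$ by the following rule.
   - If $k<k_0$, split $x_{(k)}$ to diameter $gR_k/4$.
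   - If $k=k_0$, split $W_{(k)}$ to diameter $\delta$, and within each piece split $x_{(k)}$ to diameter $\delta R_k$.
   - If $k\in\{k_0+m,k_0+2m,\dots\}$, split $x_{(k)}$ to diameter $\delta R_k$.
   - Otherwise, the only piece is $\mathcal B$ itself.
3. As each piece $\mathcal B'$ is generated, test whether $\mathcal F(\mathcal B')$ is empty. If not, let $d_{k+1}$ be the block $x_{(k)}$ of any of its points. Deploy $\pi_{(k+1)}=\pi^{d_{k+1}}$, update $\mathcal F$, and run $\mathrm{Search}(k+1,\mathcal B')$.

Splits of $x_{(k)}$ use the ball of radius $R_k$ around $d_k$. The split of $W_{(k)}$ uses the ball of radius $S$ around $0$.

### 3.3 A finite-sample algorithm

As in [Man26], suppose that after each deployment the learner can start rollouts at any state–action pair. Theorem 1 already tolerates inexact feedback, so we can run it on empirical models.

**Corollary 1.** Suppose Assumption 1 holds with $\theta<1$. After each deployment, draw
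$$O\left(\frac{S+\ln(NSA/\beta)}{(1-\theta)^2(1-\gamma)^2\xi^2}\right)$$
one-step samples at each pair. With probability at least $1-\beta$, Algorithm 1 returns $\hat\mu$ with $\mathrm{Gap}^{\mathrm{hist}}(\hat\mu)\le\epsilon$. For fixed $\theta$, the total sample size and running time are polynomial.

## 4 Global stability at the threshold

At $\theta=1$ the contraction above disappears. However, the first inequality in Lemma 1(a) leaves a second-order gain, and this suffices.

**Definition 2 (Imitated Hedge).** Let $b=\lceil2A/((1-\gamma)\xi)\rceil$, and let $\Pi_0$ be the set of stationary policies whose probabilities are multiples of $1/b$. Let $\nu_1$ be uniform on $\Pi_0$, and deploy any policy to obtain $P_0$. In round $t\ge1$, form
$$d_t=\mathbb E_{\sigma\sim\nu_t}\,d^\sigma_{P_{t-1}}.$$
Deploy $\pi_t=\pi^{d_t}$ and update $\nu_{t+1}(\sigma)\propto\nu_t(\sigma)\exp\big(\eta\langle r_t,d^\sigma_{P_t}\rangle\big)$.

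**Theorem 2 (No floor at the threshold).** Suppose that Assumption 1 holds with $\theta\le1$, the reward map is arbitrary, and the feedback is exact. With $\eta=\xi^2/128$ and $T=\lceil512\,SA\ln(b+1)/\xi^3\rceil$, the mixture $\hat\mu=\mathrm{Unif}\{\pi_1,\dots,\pi_T\}$ satisfies $\mathrm{Gap}^{\mathrm{glob}}(\hat\mu)\le\epsilon$.

## 5 Lower bound above the threshold

**Theorem 3 (The threshold is sharp).** There are absolute constants $c,S_0>0$ with the following property. Let $\gamma\in(0,1)$ and $\theta>1$, let $S\ge S_0$ be even, and let $A=2$. Consider any randomised algorithm that makes at most $e^{cS}$ deployments with exact feedback and outputs an arbitrary mixture $\hat\mu$. There is an environment satisfying Assumption 1 on which, with probability at least $3/4$,
$$\mathrm{Gap}^{\mathrm{glob}}(\hat\mu)\ge\frac{c\,\min\{\gamma,\theta-1\}^2}{1-\gamma}.$$
This environment has a Lipschitz reward map and an exactly stable policy.

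The instance rewards the state–action pairs that the deployed policy visits less often than an average of two constant policies does. A stable mixture must therefore contain a policy that imitates this average in its own induced environment. The transitions are chosen so that any such policy reveals an approximate fixed point of a hard map.

## 6 Conclusion and future work

With arbitrary rewards, global stability can be reached to any accuracy with polynomially many deployments exactly when $\gamma L\le1-\gamma$. For each fixed $\theta<1$, it can be reached in polynomial time. The following questions remain open.

1. Our constant $C_\theta$ diverges as $\theta\to1$. Is there a polynomial-time algorithm at $\theta=1$?
2. Can the factor $S^2$, which comes from the single split on the derivative, be removed from the number of deployments?
3. Does Corollary 1 extend to trajectories that must start from $\rho$?

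## References

[ABKSS13] Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, C. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. NeurIPS, 2013.

[ACP+26] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180.

[ADF+26] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141.

[CL06] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[DDFG24] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0. STOC, 2024.

[FP26a] G. Farina, J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207.

[FP26b] G. Farina, J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.

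[GGM08] G. Gordon, A. Greenwald, C. Marks. No-regret learning in convex games. ICML, 2008.

[HPV89] M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

[LP24] S. Lobel, R. Parr. An optimal tightness bound for the simulation lemma. RLC, 2024.

[LS85] P.-K. Lin, Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proc. AMS*, 1985.

[Man26] D. Mandal. Local and global stability in performative reinforcement learning. arXiv:2609.06467.

[MD26] A. Mahrous, R. Di Pietro. The reflexivity threshold: a phase transition for multi-agent performative prediction. arXiv:2610.29577.

[MTR23] D. Mandal, S. Triantafyllou, G. Radanovic. Performative reinforcement learning. ICML, 2023.

[PR08] C. Papadimitriou, T. Roughgarden. Computing correlated equilibria in multi-player games. *J. ACM*, 2008.

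[PR24] B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. STOC, 2024.

[Put94] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

[PZMH20] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.

[Rub16] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.

[SKD21] L. Steimle, D. Kaufman, B. Denton. Multi-model Markov decision processes. *IISE Transactions*, 2021.

[ZAT+25] B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm. Expected variational inequalities. ICML, 2025.

## Appendix A Missing proofs

We use two standard facts.

- If $r\in[0,1]^{\mathcal Z}$ and $d,d'$ are probability vectors, then $|\langle r,d-d'\rangle|\le\frac12\|d-d'\|_1$.
- Hedge with $M$ experts, step size $\eta$ and gains in an interval of length $G$ has regret at most $\ln M/\eta+\eta TG^2/8$ after $T$ rounds. For the best $\eta$, this equals $G\sqrt{(T/2)\ln M}$ [CL06, Theorem 2.2].

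### A.1 Kernel perturbation

*Proof of Lemma 1.* (a) Let $\alpha=\frac12\max_z\|E(\cdot\mid z)\|_1$. The two processes can be coupled to agree through time $h$ with probability at least $(1-\alpha)^h$. Hence
$$\|d^\sigma_{P'}-d^\sigma_P\|_1\le2(1-\gamma)\sum_h\gamma^h\big(1-(1-\alpha)^h\big)=\frac{2\gamma\alpha}{1-\gamma+\gamma\alpha}=\frac{\|E\|}{1+\|E\|/2}.$$

(b) The probability of a history $(z_0,\dots,z_h)$ under $Q$ is a product containing $h$ factors of $Q$. Its derivative in direction $E$ is a sum of $h$ terms, each with one factor replaced by $E$. Summing over histories shows that the derivative of $d^\sigma_Q$ is $W^\sigma_Q[E]$, where
$$W^\sigma_Q(z,s,z')=(1-\gamma)^2\sum_{t,t'\ge0}\gamma^{t+t'}\sum_{\substack{H=(z_0,\dots,z_t)\\ z_t=z}}\Pr\nolimits_Q[H]\ \Pr\nolimits_Q[z_{t+1+t'}=z'\mid H,\ s_{t+1}=s].$$
The last probability refers to running $\sigma$ onward from the history $(H,s)$, so it is defined even if $Q(s\mid z)=0$. The array is nonnegative, and its sum over $z'$ is $d^\sigma_Q(z)$. Its total mass is therefore $S$.

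To compare the derivatives at kernels $Q$ and $Q'$, change the remaining $h-1$ factors one at a time. This gives $h(h-1)$ signed measures, each of $\ell_1$-norm at most $\big(\frac{1-\gamma}{\gamma}\big)^2\|E\|\|Q'-Q\|$. Since $(1-\gamma)\sum_h\gamma^hh(h-1)=2\gamma^2/(1-\gamma)^2$,
$$\|W^\sigma_{Q'}[E]-W^\sigma_Q[E]\|_1\le2\|E\|\,\|Q'-Q\|.$$
These series converge uniformly over kernels, which justifies termwise differentiation. Now integrate along $Q'=P+tE$ for $t\in[0,1]$, using $\|Q'-Q\|\le(1-t)\|P-Q\|+t\|P'-Q\|$. ∎

### A.2 Global stability in polynomial time

*Proof of Lemma 2.* Let $\mathcal F^0$ be the polytope given by (F1)–(F3). By Lemma 1, it contains $(d^\sigma_{P_i},W^\sigma_{P_i})_i$ for every $\sigma\in\Sigma$. If $\mathcal F$ is empty, then
$$\max_{\mathcal F^0}\min_i\big(\langle r_i,x_i\rangle-v_i\big)<\xi/2.$$
The dual of this linear program gives a probability vector $(\hat\mu_i)$ with $\sum_i\hat\mu_i(\langle r_i,x_i\rangle-v_i)<\xi/2$ throughout $\mathcal F^0$.

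By Lemma 1(a), replacing $(P_i,r_i)$ with $(P_{\pi_i},r_{\pi_i})$ changes $\langle r_i,d^\sigma_{P_i}\rangle$ by at most $3\zeta/2$, for any policy $\sigma$. Apply this to the deviation and to $\pi_i$, and account for the rounding of $v_i$. We obtain $\mathrm{Adv}_{\hat\mu}(\sigma)\le\xi/2+4\zeta\le\xi$ for all $\sigma\in\Sigma$. ∎

*Proof of Lemma 3.* Let $T=1+\lfloor32(R/D)^2\ln(2p)\rfloor$. Run Hedge for $T$ rounds over the $2p$ vertices of the given ball, stopping as soon as $\mathcal F(\mathcal B)$ is empty. In round $t$, let $\bar c_t$ be the mean vertex under Hedge's distribution. Let $c_t$ be any rounding of it with $\|c_t-\bar c_t\|_1\le D/4$.

Once piece $t$ has been emptied, $\|u-c_t\|_1>D/2$ on the convex set $\mathcal F(\mathcal B)$. Linear programming duality gives $y_t$ with $\|y_t\|_\infty\le1$ and $\langle y_t,u-c_t\rangle\ge D/2$ on that set. Give Hedge the gain function $\langle y_t,\cdot\rangle$, whose range on the vertices has length at most $2R$.

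Suppose a point survives all $T$ rounds. Its block $u$ satisfies all $T$ inequalities and is a convex combination of vertices. Hence
$$\frac{TD}4\le\sum_{t=1}^T\langle y_t,u-\bar c_t\rangle\le R\sqrt{2T\ln(2p)},$$
which contradicts the choice of $T$. ∎

*Proof of Theorem 1.* Put $P_{(-1)}=P_{(0)}$. By (F1), $d_{k+1}\in\mathcal D(P_{(k)})$, so $d_k=d^{\pi_{(k)}}_{P_{(k-1)}}$ for every $k\ge0$. Apply Assumption 1 to the true induced kernels. Passing to the observed kernels costs $2\zeta$ on its left side and, by Lemma 1(a), at most $2\theta\zeta$ on its right side. Thus
$$\|P_{(k+1)}-P_{(k)}\|\le\theta\|d_{k+1}-d_k\|_1+4\zeta.\tag{1}$$

We show by induction that each call $\mathrm{Search}(k,\mathcal B)$ with $k\le K$ satisfies
$$\|P_{(k)}-P_{(k-1)}\|\le R_k\qquad\text{and}\qquad\|x_{(k)}-d_k\|_1\le R_k\ \text{ on }\mathcal F(\mathcal B).\tag{2}$$
This holds at $k=0$ because $R_0=2$. Assume that it holds along the current path up to a depth $k<K$. In particular, the balls used in Step 2 satisfy the hypothesis of Lemma 3.

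*The survivors nearly agree.* We claim that on every piece $\mathcal B'$ generated at depth $k$,
$$\text{the block }x_{(k)}\text{ has }\ell_1\text{-diameter at most }gR_k/4.\tag{3}$$
For $k<k_0$, the split enforces this directly.

For $k\ge k_0$, let $k_1$ be the largest element of $\{k_0,k_0+m,\dots\}$ not exceeding $k$, and put $E=P_{(k)}-P_{(k_1)}$. Summing (2) along the path gives
$$\|E\|\le\frac{2R_{k_1}}g,\qquad\max\big\{\|P_{(k)}-P_{(k_0)}\|,\ \|P_{(k_1)}-P_{(k_0)}\|\big\}\le\frac{2R_{k_0}}g\le\frac\delta4 .$$
Constraint (F3) then implies
$$\|x_{(k)}-x_{(k_1)}-W_{(k_0)}[E]\|_1\le\delta\|E\|/2 .$$
On $\mathcal F(\mathcal B')$, the block $x_{(k_1)}$ has diameter at most $\delta R_{k_1}$, and $W_{(k_0)}$ has diameter at most $\delta$. The diameter of $x_{(k)}$ is therefore at most
$$\delta R_{k_1}+\delta\|E\|+\delta\|E\|\le\frac{5\delta R_{k_1}}g=\frac{g\,q^mR_{k_1}}4\le\frac{gR_k}4,$$
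since $k-k_1<m$. This proves (3).

*The imitation error contracts.* By (2), the point chosen in Step 3 satisfies $\|d_{k+1}-d_k\|_1\le R_k$. Since $R_k>\xi/4$, we have $4\zeta\le gR_k/4$. So (1) gives
$$\|P_{(k+1)}-P_{(k)}\|\le(1-3g/4)R_k\le R_{k+1}.$$
By (F2) and (3), every point of the updated $\mathcal F(\mathcal B')$ satisfies
$$\|x_{(k+1)}-d_{k+1}\|_1\le\|x_{(k+1)}-x_{(k)}\|_1+\|x_{(k)}-d_{k+1}\|_1\le(1-3g/4)R_k+gR_k/4=R_{k+1}.$$
This proves (2) at depth $k+1$.

*Every branch is emptied.* At depth $K$, (2) and Lemma 1(a) place both $x_{(K)}$ and $d^{\pi_{(K)}}_{P_{(K)}}$ within $R_K$ of $d_K$. Any point of the branch would then satisfy
$$\langle r_{(K)},x_{(K)}\rangle-v_{(K)}\le R_K+\zeta<\xi/2,$$
contrary to (F4). So every call at depth $K$ returns in Step 1. By Lemma 3 and induction upward from depth $K$, every call returns with its branch empty. In particular $\mathcal F$ is empty at the end, and Lemma 2 gives the bound on the gap.

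*Counting deployments.* Let $\ell=\ln(8SA)\ge2$ and $B=40000\,\ell/g^4$. Each block has at most $S^3A^2$ variables, so each split has at most $100(R/D)^2\ell$ pieces. A recursion path contains:

- at most $k_0$ splits before depth $k_0$, each with at most $B$ pieces;
- at most one split on the derivative, with at most $S^2Bq^{-2m}$ pieces;
- at most $K/m+1$ further splits, each with at most $Bq^{-2m}$ pieces.

The total number of pieces and deployments is therefore
$$O\big(K\,S^2\,B^{\,k_0+K/m+2}\,q^{-2K-4m}\big).$$
Minimality of $K$ and $q\ge1/2$ give $q^{-K}\le16/\xi$ and $q^{-4m}\le16^m$. Also
$$K=O\big(g^{-1}\ln(2/\xi)\big),\qquad K/m\le m,\qquad k_0\le m+O\big(g^{-1}\ln(2/g)\big).$$
Since $m=\lceil\sqrt K\rceil$, the total is at most $N$ for a suitable $C_\theta$.

*Running time.* The algorithm solves $O(N)$ linear programs of size polynomial in $N$, $S$ and $A$. Take $\gamma$, $\rho$ and the parameters to be rational, with their encoding length counted as input size. The coefficients of the programs are formed from these numbers, the feedback, the values $v_i$ and the centres $c_t$. The last three need only inverse-polynomial accuracy, and the analysis allows them to be rounded. Bit lengths therefore do not grow with the recursion depth. ∎

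*Proof of Corollary 1.* Apply Hoeffding's inequality and a union bound over subsets of states. An empirical transition row from $n$ samples has $\ell_1$-error above $t$ with probability at most $2^Se^{-nt^2/2}$. Take $t=(1-\gamma)\zeta/2$ and estimate rewards to within $\zeta/2$, which leaves room for rounding. A union bound over the $SA$ pairs and the first $N$ deployments makes all feedback $\zeta$-accurate with probability at least $1-\beta$. Theorem 1 applies on that event. The algorithm is stopped if it exceeds the theorem's budget. ∎

### A.3 Global stability at the threshold

*Proof of Theorem 2.* By convexity, $d_t\in\mathcal D(P_{t-1})$, so $d_t=d^{\pi_t}_{P_{t-1}}$. Let $e_t=\|P_t-P_{t-1}\|$, defined also for one hypothetical extra round. Assumption 1 gives $e_t\le2$.

Exponential tilting by a function with values in $[0,1]$ moves a distribution at $\ell_1$-speed at most $1$. Hence $\|\nu_{t+1}-\nu_t\|_1\le\eta$. Assumption 1 and Lemma 1(a) now give
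$$e_{t+1}\le\|d_{t+1}-d_t\|_1\le\frac{e_t}{1+e_t/2}+\eta\le e_t-\frac{e_t^2}4+\eta .$$
Summing over $t$ and applying Cauchy–Schwarz,
$$\frac1T\sum_{t=1}^Te_t\le\sqrt{8/T+4\eta}\le\xi/4 .$$

Both $\mathbb E_{\sigma\sim\nu_t}d^\sigma_{P_t}$ and $d^{\pi_t}_{P_t}$ lie within $e_t$ of $d_t$. So $\langle r_t,d^{\pi_t}_{P_t}\rangle$ is within $e_t$ of Hedge's expected gain in round $t$. Since $\ln|\Pi_0|\le SA\ln(b+1)$, every $\sigma\in\Pi_0$ satisfies
$$\mathrm{Adv}_{\hat\mu}(\sigma)\le\frac{SA\ln(b+1)}{\eta T}+\frac\eta8+\frac\xi4\le\frac{3\xi}4 .$$

Any stationary policy is within $A/b$, in $\ell_1$ at every state, of a member of $\Pi_0$. By coupling, their occupancies differ by at most $A/(b(1-\gamma))\le\xi/2$ under any kernel. This changes the advantage by at most $\xi/4$. ∎

### A.4 A hard fixed-point problem

In this subsection and the next, $X=[-1,1]^n$, $|x|=\frac1n\sum_i|x_i|$ and $x\cdot v=\frac1n\sum_ix_iv_i$. We need a Brouwer lower bound in this norm, and we give a direct proof.

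**Lemma 4.** There are absolute constants $C_0\ge1$ and $c_0>0$ such that, for all large $n$, there is a distribution over $C_0$-Lipschitz maps $F:X\to X$ with the following property. Any randomised algorithm making at most $e^{c_0n}$ queries to $F$ has probability at most $1/8$ of querying a point with $|F(x)-x|<0.01$.

*Proof.* Let $c_0=10^{-5}$ and $M=2\lceil e^{c_0n}\rceil$. Draw $v_1,\dots,v_M$ independently and uniformly from $\{\pm1\}^n$. Call the sequence *good* if $|v_i\cdot v_j|\le0.01$ for all $i\ne j$. By Hoeffding's inequality, it fails to be good with probability at most $M^2e^{-n/20000}=o(1)$.

*The map.* Fix a good sequence. Let $\Gamma$ be the piecewise linear curve with $\Gamma(j)=v_j$, extended as a constant on each side of $[1,M]$. Let $D(x)$ be the distance from $x$ to this curve. Put $b_j(x)=(x\cdot v_j-1/4)_+$, and define
$$\tau(x)=\frac{\sum_jj\,b_j(x)}{\sum_jb_j(x)}\qquad\text{when }D(x)\le0.1.$$
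If $x$ is within $0.1$ of the segment $[v_j,v_{j+1}]$, then
$$\max\{x\cdot v_j,\ x\cdot v_{j+1}\}\ge0.39,\qquad x\cdot v_i\le0.11\quad\text{for }i\notin\{j,j+1\}.\tag{4}$$
In that case $\tau=j+b_{j+1}/(b_j+b_{j+1})\in[j,j+1]$, and the denominator is at least $0.14$.

For $i=1,2$, let $\beta_i(x)=\min\{1,(100D(x)-i)_+\}$. Define
$$F(x)=\big(1-\beta_2(x)\big)\,\Gamma\big(\tau(x)+2-4\beta_1(x)\big)+\beta_2(x)\,v_1,$$
with $F(x)=v_1$ whenever $D(x)\ge0.03$. Near any point with $D(x)\le0.03$, each of $\Gamma$, $\tau$, $\beta_1$ and $\beta_2$ has an absolute Lipschitz bound. Near any other point, $F$ is constant. Since $X$ is convex, $F$ is $C_0$-Lipschitz for an absolute constant $C_0$.

Say that $x$ is *$k$-early* if $x\cdot v_i\le1/4$ for all $i>k$. Fix a $k$-early point $x$ with $0\le k\le M-2$.

*Early points reveal little.* By (4), $x$ is farther than $0.1$ from every segment $[v_j,v_{j+1}]$ with $j>k$. Also $\tau(x)\le k$ whenever it is defined. Hence $F(x)$ equals the value of the map built in the same way from $v_1,\dots,v_{k+2}$ alone.

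*Early points are displaced.* We show that $|F(x)-x|\ge0.01$. This is immediate when $D(x)\ge0.01$ and $F(x)$ lies on the curve. Two cases remain. Let $[v_j,v_{j+1}]$ be a nearest segment.

- If $D(x)<0.01$, then $F(x)=\Gamma(\tau+2)$ with $j+2\le\tau+2\le M$. This is a convex combination of vectors $v_i$ with $i\ge j+2$.
- If $0.02<D(x)<0.03$ and $\tau>3$, then $j\ge3$, and $F(x)$ is a convex combination of $v_1,\dots,v_{j-1}$. (For $\tau\le3$ in this range, $F(x)=v_1$ lies on the curve.)

In both cases, $F(x)\cdot v_j$ and $F(x)\cdot v_{j+1}$ are at most $0.01$. Then (4) gives $|F(x)-x|\ge0.38$.

*Queries stay early.* Simulate the algorithm by answering its $t$-th query $x_t$ with the map built from $v_1,\dots,v_{2t}$, or with $0$ if that prefix is not good. Then $x_t$ is independent of $v_{2t-1},\dots,v_M$. By Hoeffding's inequality, except with probability $M^2e^{-n/32}=o(1)$, each $x_t$ with $t\le M/2$ is $(2t-2)$-early.

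If this holds and the sequence is good, the simulation coincides with the real run, and every query is displaced by at least $0.01$. The required distribution is that of $F$ conditioned on a good sequence. ∎

### A.5 Lower bound above the threshold

*Proof of Theorem 3.* Let $n=S/2$, and draw $F$ as in Lemma 4. Put $\lambda=c_1\min\{\gamma,\theta-1\}$, where the absolute constant $c_1\le1/2$ is small enough that
$$\frac{(1+C_0\lambda)(1+\lambda)}{(1-\lambda)^2}\le\theta.\tag{5}$$
Define $p$ by $\gamma p/(1-\gamma)=\lambda/(1-\lambda)$. Since $\lambda\le\gamma$, we have $p\le1$.

*The kernels.* The states are the pairs $(i,s)\in[n]\times\{\pm1\}$, the actions are $\pm1$, and $\rho$ is uniform. For $u\in X$, the kernel $P^u$ stays in place with probability $1-p$. With probability $p$, under action $a$, it draws the next state from
$$q^u_a(i,s)=\frac{1+a\,s\,u_i}{2n}.$$
Then $\|P^u-P^{u'}\|=\frac{\lambda}{1-\lambda}|u-u'|$.

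By the flow equations, the state occupancy of any policy under $P^u$ is $(1-\lambda)\rho+\lambda\bar q$, where $\bar q$ averages the $q^u_a$ over the action marginal. Every state therefore has mass at least $(1-\lambda)/(2n)$. The average occupancy of the two policies "always $+1$" and "always $-1$" is
$$d^*_u(i,s,a)=\frac{1+\lambda\,a\,s\,u_i}{4n},$$
which belongs to $\mathcal D(P^u)$.

*The transition map.* Let $\mathrm{clip}$ denote projection onto $[-1,1]$, and let $m_\pi(i,s)$ be the mean action of $\pi$ at $(i,s)$. Define $y(\pi),u(\pi)\in X$ and the induced kernel by
$$y_i(\pi)=\frac12\sum_{s=\pm1}s\,\mathrm{clip}\big(m_\pi(i,s)/\lambda\big),\qquad u(\pi)=(1-\lambda)\,y(\pi)+\lambda F(y(\pi)),\qquad P_\pi=P^{u(\pi)}.$$

For any $d,d'\ge0$ whose state masses are all at least $(1-\lambda)/(2n)$, we claim that
$$|y(\pi^d)-y(\pi^{d'})|\le\frac{1+\lambda}{\lambda(1-\lambda)}\,\|d-d'\|_1.\tag{6}$$
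At a state with action masses $d_+$ and $d_-$, the mean action $m$ has partial derivatives $(\pm1-m)/(d_++d_-)$. The clipped value changes only while $|m|\le\lambda$. There, these derivatives have absolute value at most $2n(1+\lambda)/(1-\lambda)$. Integrating along the segment from $d$ to $d'$ and averaging over the $2n$ states proves (6).

The map from $y$ to $u$ is $(1+C_0\lambda)$-Lipschitz. Combining this with (6), the formula for $\|P^u-P^{u'}\|$ and (5) verifies Assumption 1.

*The reward map.* Let $\kappa=\lambda^2/300$, and set
$$e_\pi=d^*_{u(\pi)}-d^\pi_{P_\pi},\qquad r_\pi(z)=\frac12+\frac12\,\mathrm{clip}\big(8n\,e_\pi(z)/\kappa\big).$$
This reward is Lipschitz in $\pi$. The $4n$ entries of $e_\pi$ sum to zero, and $t\,\mathrm{clip}(t/h)\ge(|t|-h)_+$ for all real $t$ and $h>0$. Hence
$$\langle r_\pi,e_\pi\rangle\ge\tfrac12\big(\|e_\pi\|_1-\kappa/2\big)_+.\tag{7}$$

Direct calculation gives $y(\pi^{d^*_u})=u$. By Brouwer's theorem, $F$ has a fixed point $u^*$. The policy $\pi=\pi^{d^*_{u^*}}$ has $u(\pi)=u^*$ and $e_\pi=0$. Its induced reward is constant, so it is exactly stable.

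*Stable mixtures reveal fixed points.* Call $\pi$ *revealing* if $|F(y(\pi))-y(\pi)|<0.01$. If $\pi$ is not revealing, applying (6) to $d^*_{u(\pi)}$ and $d^\pi_{P_\pi}$ gives
$$\|e_\pi\|_1\ge\frac{\lambda(1-\lambda)}{1+\lambda}\,|u(\pi)-y(\pi)|\ge\frac\lambda3\cdot\frac\lambda{100}=\kappa .$$
The best deviation does at least as well as the average of the two constant policies. By (7), every mixture $\mu$ therefore satisfies
$$(1-\gamma)\,\mathrm{Gap}^{\mathrm{glob}}(\mu)\ge\mathbb E_{\pi\sim\mu}\langle r_\pi,e_\pi\rangle\ge\frac\kappa4\,\mu(\pi\text{ is not revealing}).\tag{8}$$

A deployment of $\pi$ can be simulated with the single query $F(y(\pi))$. After the algorithm stops, draw $\pi\sim\hat\mu$ and query $y(\pi)$ as well. If $c$ is small and $S$ is large, this makes at most $e^{c_0n}$ queries in total. Lemma 4 then gives $\mathbb E[\hat\mu(\text{revealing})]\le1/8$.

Fix an $F$ for which the same bound holds over the algorithm's randomness alone. By Markov's inequality, $\hat\mu(\text{revealing})\le1/2$ with probability at least $3/4$. On that event, (8) gives
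$$\mathrm{Gap}^{\mathrm{glob}}(\hat\mu)\ge\frac{\kappa}{8(1-\gamma)}=\frac{c_1^2\min\{\gamma,\theta-1\}^2}{2400\,(1-\gamma)}.\qquad∎$$
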